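# When Are Normal-Theory Estimators of Variance Components Efficient? A Characterization for Longitudinal Models with Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance components in linear and partially linear varying coefficient mixed models are usually estimated by normal-theory equations, such as REML or, for balanced data, the analysis of variance. We determine when these estimators are semiparametrically efficient. The number of measurements per subject is bounded, and the random effects and i.i.d. errors are independent, with unknown laws that have exponential moments. The random effect design has full column rank and is included, with an intercept, in the fixed part. Outside an explicit class of "paired" designs, efficiency holds if and only if the errors are normal and the random effect is non-normal only in directions where all subjects carry the same information. For a random intercept with two measurements we find all further cases, which involve Poisson laws and theta functions. Whenever these results give inefficiency, an explicit correction is strictly better. We also prove a finite-sample characterization for the balanced one-way layout with at least three measurements per subject.

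## 1. Introduction

Random effects are the standard device for describing within-subject correlation [1]. Li [2] studied them in the partially linear varying coefficient model, with the aim of efficient estimation without specifying any distribution. The procedure of [2] estimates the variance components from second moments of residuals, and its first theorem gives their asymptotic variances. Whether those variances can be reduced is not considered there.

The same question arises for restricted maximum likelihood (REML) [3] and MINQUE [4]. In balanced models, the analysis of variance (ANOVA) estimators are best unbiased under normality [5], and best among quadratic unbiased estimators without it [6]. For non-normal data, see [7] for the asymptotic normality of REML and [8] for comparisons of classical estimators.

Two limiting situations suggest that second moments should be enough. With no random effect, the sample variance is best unbiased [9] and its influence function is efficient [10], whatever the error law. With growing group sizes, moment estimators do as well as if the latent variables were observed [11]. With bounded group sizes, however, independence imposes many further restrictions. They have been used for identification [12], for estimation from higher cumulants [13], and for orthogonal moment equations [14]. To our knowledge, the laws at which the classical estimators are efficient have not been determined.

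We determine them for vector random effects and balanced or unbalanced designs, under the conditions of Section 2.3. For a random intercept, with exponential moments, the answer is as follows.

| Design | Parameter | Normal-theory estimator is efficient exactly when |
|---|---|---|
| Unequal group sizes, some at least 3 | Both variances jointly | Errors and random effects are normal |
| Common group size at least 3 | Any nonzero linear combination | Errors are normal |
| Common group size 2 | Error variance | Errors are normal or scaled Poisson |
| Common group size 2 | Random effect variance | Errors are normal, or the two laws form a Poisson pair or a theta pair |

These results are analogues, for variance components, of the Kagan–Linnik–Rao characterization of the normal law by optimality of the sample mean [15]. Improving an estimator through extra moment conditions is a standard idea [16]. The theta pairs come from a functional equation of the quantum three-body problem, solved in [17] [18]. Our contribution at that step is to derive the equation and to find which of its solutions are probability laws.

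Section 2 gives the estimators and theorems, Section 3 the computation, and Section 4 three exact examples. Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation and Efficiency Properties

### 2.1. Normal-Theory Estimating Equation

The model is
$$Y_{ij}=X_{ij}^{\mathrm T}\beta+Z_{ij}^{\mathrm T}\theta(U_{ij})+W_{ij}^{\mathrm T}v_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m_i. \tag{1}$$
Here $v_i\in\mathbb R^l$ has law $G$ and covariance $D$, and $\varepsilon_{ij}$ has law $F$ and variance $\sigma^2$. Omitting $Z$ gives the linear mixed model.

For a generic subject, let $W$ be the $m\times l$ matrix with rows $W_j^{\mathrm T}$, and put $e=Wv+\varepsilon$. We regard $\eta=(D,\sigma^2)$ as a vector. The covariance of $e$ is linear in $\eta$. For a direction $\delta$ we write
$$\Omega(\eta)=WDW^{\mathrm T}+\sigma^2I,\qquad Q_\delta(\eta)=\Omega(\eta)^{-1}\Omega(\delta)\Omega(\eta)^{-1}, \tag{2}$$
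and we omit the argument $\eta$ at the true value.

Given residuals $\hat e_i$ and a preliminary estimator $\tilde\eta$, the *normal-theory estimator* $\hat\eta$ solves
$$\sum_{i=1}^n\operatorname{tr}\big[Q_{i,\delta}(\tilde\eta)\{\hat e_i\hat e_i^{\mathrm T}-\Omega_i(\hat\eta)\}\big]=0\quad\text{for all }\delta. \tag{3}$$
The choice $\tilde\eta=\hat\eta$ gives the normal likelihood equations, and REML adds an asymptotically negligible term.

In the *balanced random intercept model*, $m$ is constant, $W=1_m$ and $D=\sigma_v^2$. Then (3) gives the moment estimators used in [2],
$$\hat\sigma_v^2=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}\hat e_{ij}\hat e_{ik},\qquad \hat\sigma^2=\frac1{nm}\sum_{i,j}\hat e_{ij}^2-\hat\sigma_v^2. \tag{4}$$

Appendix A.4 shows that $\hat\eta$, and consistent roots of the likelihood and REML equations, have influence function $\psi=\mathcal I^{-1}\ell$, where
$$\delta^{\mathrm T}\ell=e^{\mathrm T}Q_\delta e-\operatorname{tr}(Q_\delta\Omega),\qquad \delta^{\mathrm T}\mathcal I\delta'=E\operatorname{tr}\{Q_\delta\Omega(\delta')\}. \tag{5}$$

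### 2.2. Corrected Estimators of the Variance Components

Let $\Lambda_G$ and $\Lambda_F$ be the cumulant generating functions of $G$ and $F$. Given $W$, the vector $e$ has cumulant generating function
$$K(t)=\Lambda_G(W^{\mathrm T}t)+\sum_j\Lambda_F(t_j)=\sum_{k\ge2}K_k(t), \tag{6}$$
where $K_k$ is a form, that is, a homogeneous polynomial, of degree $k$. Define forms $A_k$ of degree $k$ by
$$\exp\{t^{\mathrm T}e-K(t)\}=\sum_{k\ge0}A_k(t). \tag{7}$$
Up to factorials, their coefficients are the Appell polynomials of $e$. They satisfy $E(A_k\mid W)=0$ for $k\ge1$.

Write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of coefficient vectors. Let $\mathcal H_k$ be the Hilbert space of forms of degree $k$ whose coefficients are square-integrable functions of $W$. By (6), $K_k$ lies in the finite-dimensional subspace
$$\mathcal L_k=\Big\{a(W^{\mathrm T}t)+b\sum_jt_j^k:\ a\text{ a nonrandom form of degree }k,\ b\in\mathbb R\Big\}.$$
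Let $\Pi_k$ be the orthogonal projection on $\mathcal L_k$. For $k\ge2$ and bounded $C\in\mathcal H_k$, we call
$$\langle C-\Pi_kC,\ A_k\rangle \tag{8}$$
a *control*. Let $C$ run through the products of a monomial in $t$, a monomial in $W$ and the indicator of a value of $m$. These have dense span in each $\mathcal H_k$. List the resulting controls in a sequence, and let $h$ be the vector of the first $J$.

With the estimates $\hat h_i$ and $\hat\psi_i$ of Section 3 and a fixed $\lambda>0$, the *corrected estimator* is
$$\hat\eta_J=\hat\eta-\hat S_{\psi h}(\hat S_{hh}+\lambda I)^{-1}\frac1n\sum_i\hat h_i, \tag{9}$$
where $\hat S_{\psi h}=n^{-1}\sum_i\hat\psi_i\hat h_i^{\mathrm T}$ and $\hat S_{hh}=n^{-1}\sum_i\hat h_i\hat h_i^{\mathrm T}$.

### 2.3. Efficiency Properties of the Estimators

We use the following conditions.

(C1) Subjects are i.i.d. The covariates, which include $m$, are bounded, and $U_{ij}\in[0,1]$. Given the covariates, $v,\varepsilon_1,\dots,\varepsilon_m$ are independent, with laws $G$ and $F$ that do not depend on the covariates.

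(C2) $G$ and $F$ have mean zero and moment generating functions that are finite near the origin. Moreover, $D$ is positive definite and $\sigma^2>0$.

(C3) $W$ has rank $l$ almost surely, and $P(m>l)>0$. Every function $W_{ij}^{\mathrm T}x+c$ can be represented by the fixed part of (1).

(C4) $\theta$ has $r\ge2$ continuous derivatives. The residuals come from an estimator $(\tilde\beta,\tilde\theta)$, where $\tilde\theta$ is a spline of fixed order at least $r$ with $k_n\asymp n^{1/(2r+1)}$ quasi-uniform knots, and
$$|\tilde\beta-\beta|+\|\tilde\theta-\theta\|_{L^2[0,1]}=O_p(n^{-r/(2r+1)}),\qquad \tilde\eta-\eta=o_p(n^{-1/4}).$$

The first rate in (C4) is the usual one for least squares and penalized spline fits; compare Theorem 2 of [2]. Condition (C3) makes $\mathcal I$ nonsingular.

Efficiency has its standard meaning [19, Chapter 25]. Consider paths $(\beta_\tau,\theta_\tau,G_\tau,F_\tau)$, $\tau\ge0$, in the model that are differentiable in quadratic mean at $\tau=0$. We require that the regression function move uniformly by $O(\tau)$ and that all moments of $G_\tau$ and $F_\tau$ be differentiable at zero. Let $\mathcal T$ be the closed linear span of their scores. Varying the covariate law would change nothing, because $\psi$ and the controls have conditional mean zero.

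The estimator $c^{\mathrm T}\hat\eta$ is *efficient* if $c^{\mathrm T}\psi\in\mathcal T$, and $\hat\eta$ is efficient if this holds for all $c$. Whenever we prove efficiency, we use a convex cone of scores. The convolution and local asymptotic minimax theorems [19, Theorems 25.20 and 25.21] therefore apply.

Call $W$ *paired* if its distinct nonzero rows are linearly independent and none of them occurs more than twice. A random intercept design is paired exactly when $m\le2$. An intercept and slope design with three distinct times is not paired. Put
$$B=W^{\mathrm T}\Omega^{-1}W,\qquad \mathcal N=\{x\in\mathbb R^l:\ Bx\text{ is almost surely constant}\}. \tag{10}$$
The matrix $B$ is the normal-theory information that a subject carries about the mean of $v$.

**Theorem 1.** Assume (C1)–(C4), and suppose that with positive probability $W$ is not paired. Then $\hat\eta$ is efficient if and only if both of the following hold.

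i) $F$ is normal.

ii) $v$ is distributed as $v_0+v_1$, where $v_0$ takes values in $\mathcal N$, and $v_1$ is normal, possibly degenerate, and independent of $v_0$.

If $W^{\mathrm T}W$ is constant, then $\mathcal N=\mathbb R^l$ and ii) is no restriction. For a random intercept with varying $m$, we have $B=m/(m\sigma_v^2+\sigma^2)$, so ii) says that $G$ is normal.

The next theorem treats single parameters in the model of [2], including the paired case. For $0\le\rho<1$ define the theta product
$$\Theta(z)=(1-z)\prod_{k\ge1}(1-\rho^kz)(1-\rho^k/z).$$
In the following definitions, $v$ and $\varepsilon$ may be shifted, and both may be multiplied by a common nonzero constant. We call $(G,F)$ a *Poisson pair* if $\varepsilon$ and $-v$ are Poisson. We call it a *theta pair* if $v$ and $\varepsilon$ are integer valued and
$$Ez^{\varepsilon}\propto\Theta(-bz)^{\nu},\qquad Ez^{v}\propto\Theta(b^2z)^{-\nu}, \tag{11}$$
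for a positive integer $\nu$ and some $b$ with $\sqrt\rho<b<1$.

In (11), $\varepsilon$ is a convergent sum of independent signed binomial variables, and $v$ is a convergent sum of independent signed negative binomial variables. For $\rho=0$ the two laws are binomial and negative binomial. For $\rho>0$ and $\nu=1$, Jacobi's triple product shows that $F$ is a discrete normal law.

**Theorem 2.** Assume (C1)–(C4) in the balanced random intercept model.

i) If $m\ge3$ and $c\neq0$, then $c^{\mathrm T}\hat\eta$ is efficient if and only if $F$ is normal.

ii) If $m=2$, then $\hat\sigma^2$ is efficient if and only if $F$ is normal or a centered and scaled Poisson law.

iii) If $m=2$, then $\hat\sigma_v^2$ is efficient if and only if $F$ is normal, or $(G,F)$ is a Poisson pair or a theta pair.

By the delta method, part i) also covers the intraclass correlation. The inefficiency can be exploited without knowing $G$ or $F$.

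**Theorem 3.** Under (C1)–(C4), for fixed $J$ and $\lambda>0$, the estimators $\hat\eta$ and $\hat\eta_J$ are regular and root-$n$ asymptotically normal. Their asymptotic covariances are $V=E\psi\psi^{\mathrm T}$ and
$$V_J=V-\Gamma(S_{hh}+2\lambda I)\Gamma^{\mathrm T},\qquad \Gamma=S_{\psi h}(S_{hh}+\lambda I)^{-1}, \tag{12}$$
where $S_{\psi h}=E\psi h^{\mathrm T}$ and $S_{hh}=Ehh^{\mathrm T}$. Thus $V-V_J$ is always positive semidefinite. If $\hat\eta$ is inefficient in Theorem 1, then $V_J\ne V$ for all large $J$. If $c^{\mathrm T}\hat\eta$ is inefficient in one of the cases of Theorem 2, then $c^{\mathrm T}V_Jc<c^{\mathrm T}Vc$ for all large $J$.

The last theorem is exact in finite samples and needs only four moments. It extends the one-way case of [5] and gives its converse.

**Theorem 4.** Consider $Y_{ij}=\mu+v_i+\varepsilon_{ij}$ with $n\ge2$ subjects, $m\ge3$ measurements each, and independent components. Let $\mu$ be arbitrary, and let $G$ and $F$ range over all nondegenerate centered laws with finite fourth moments. For $c\ne0$, let $T$ be the unbiased ANOVA estimator of $c^{\mathrm T}\eta$. Among all estimators that are unbiased throughout this model, $T$ has minimum variance at $(\mu,G,F)$ if and only if $F$ is normal. In particular, no uniformly minimum variance unbiased estimator of $c^{\mathrm T}\eta$ exists.

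## 3. Computation of the Corrected Estimator

Step 1. Fit the regression and form the residuals $\hat e_i$.

Step 2. For $k=2,3,\dots$, up to the largest degree used in $h$, choose $\hat K_k\in\mathcal L_k$ to minimize $\sum_i\langle\hat A_{ik},\hat A_{ik}\rangle$. Here $\hat A_{ik}$ is $A_k$ computed from $\hat e_i$ and $\hat K_2,\dots,\hat K_k$. Since $A_k+K_k$ does not involve $K_k$, this is linear least squares.

Step 3. Obtain $\tilde\eta$ from $\hat K_2(t)=t^{\mathrm T}\Omega(\tilde\eta)t/2$, and solve (3).

Step 4. Compute $\hat\psi_i$ from (5) and $\hat h_i$ from (8), using these estimates and the empirical law of $W$. Then apply (9).

**Remark 1.** Neither latent density is estimated. The Appell form makes each control insensitive, to first order, to errors in the regression function and in the cumulants. For this reason no undersmoothing is needed.

## 4. Examples

The examples use the balanced random intercept model. All values are exact calculations.

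**Example 1.** Let $m=3$, let $v$ be standard normal, and let $\varepsilon$ be a centered standard exponential variable. Each $e_k$ is independent of the difference of the other two coordinates. This gives the third-degree control
$$h=\sum_{k=1}^3e_k\{(e_j-e_{j'})^2-2\sigma^2\},\qquad \{j,j',k\}=\{1,2,3\}.$$
The influence function of $\hat\sigma_v^2$ is $\psi_v=\frac13\sum_{j<k}e_je_k-1$. From $E\varepsilon^3=2$ and $\operatorname{Var}(\varepsilon^2)=8$ we get
$$E\psi_v^2=11/3,\qquad E\psi_vh=12,\qquad Eh^2=216.$$
As $\lambda\downarrow0$, this one control reduces the asymptotic variance from $11/3$ to $3$. REML needs 22% more subjects for the same precision.

**Example 2.** The loss can be arbitrarily large. Let $m=2$, and let each error be zero with probability $1-\pi$ and $N(0,\varsigma^2)$ otherwise, where $0<\pi<1$. The asymptotic variance of $\hat\sigma_v^2$ is $\operatorname{Var}(v^2)+2\sigma_v^2\sigma^2+\sigma^4$, with $\sigma^2=\pi\varsigma^2$. It tends to infinity with $\varsigma$. In contrast, the corrected estimators of $\sigma_v^2$ satisfy
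$$\inf_{J,\lambda}\,(V_J)_{11}\le\frac{\operatorname{Var}(v^2)}{(1-\pi)^2}\quad\text{for every }\varsigma. \tag{13}$$
This is proved in Appendix A.6.

**Example 3.** The simplest theta pair can be checked by hand. Take $m=2$, $\rho=0$ and $\nu=1$. Before centering, $\varepsilon$ is Bernoulli with odds $b$, and $P(v=k)\propto b^{2k}$ for $k\ge0$. If $e=(k,k)$ with $k\ge1$, then $v$ equals $k$ or $k-1$ with equal probability. In all other cases $v=\min(e_1,e_2)$. Hence
$$E(v^2+v\mid e)=e_1e_2.$$
After centering, $e_1e_2$ is therefore a score, as is $e_1+e_2$. So $\hat\sigma_v^2$ is efficient although neither law is normal.

## 5. Conclusion and Discussion

The two normality assumptions of the mixed model play different roles. Under our conditions, and outside paired designs, normal errors are necessary for the efficiency of REML. Normality of the random effects is needed only to the extent that the design is unbalanced. With two measurements and a random intercept, every further efficient case has lattice errors.

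Some questions remain. We have not classified rank-deficient designs, or paired designs other than the balanced random intercept. Theorems 1–3 assume exponential moments. Theorem 3 gives a strict asymptotic improvement, but we do not claim that $\hat\eta_J$ attains the efficiency bound, and we have not studied the choice of $J$ in finite samples.

## References

[1] Laird, N.M. and Ware, J.H. (1982) Random-Effects Models for Longitudinal Data. *Biometrics*, **38**, 963-974.

[2] Li, W. (2016) Efficient Shrinkage Estimation about the Partially Linear Varying Coefficient Model with Random Effect for Longitudinal Data. *Open Journal of Statistics*, **6**.

[3] Patterson, H.D. and Thompson, R. (1971) Recovery of Inter-Block Information When Block Sizes Are Unequal. *Biometrika*, **58**, 545-554.

[4] Rao, C.R. (1971) Estimation of Variance and Covariance Components: MINQUE Theory. *Journal of Multivariate Analysis*, **1**, 257-275.

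[5] Graybill, F.A. and Wortham, A.W. (1956) A Note on Uniformly Best Unbiased Estimators for Variance Components. *Journal of the American Statistical Association*, **51**, 266-268.

[6] Graybill, F.A. and Hultquist, R.A. (1961) Theorems Concerning Eisenhart's Model II. *Annals of Mathematical Statistics*, **32**, 261-269.

[7] Jiang, J. (1996) REML Estimation: Asymptotic Behavior and Related Topics. *Annals of Statistics*, **24**, 255-286.

[8] Westfall, P.H. (1987) A Comparison of Variance Component Estimates for Arbitrary Underlying Distributions. *Journal of the American Statistical Association*, **82**, 866-874.

[9] Halmos, P.R. (1946) The Theory of Unbiased Estimation. *Annals of Mathematical Statistics*, **17**, 34-43.

[10] Tong, T., Ma, Y. and Wang, Y. (2013) Optimal Variance Estimation without Estimating the Mean Function. *Bernoulli*, **19**. arXiv:1312.3046.

[11] Wu, P., Stute, W. and Zhu, L.X. (2012) Efficient Estimation of Moments in Linear Mixed Models. *Bernoulli*, **18**. arXiv:1203.0431.

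[12] Kotlarski, I. (1967) On Characterizing the Gamma and the Normal Distribution. *Pacific Journal of Mathematics*, **20**, 69-76.

[13] Bonhomme, S. and Robin, J.M. (2009) Consistent Noisy Independent Component Analysis. *Journal of Econometrics*, **149**, 12-25.

[14] Argañaraz, F. and Escanciano, J.C. (2025) Debiased Machine Learning for Unobserved Heterogeneity: High-Dimensional Panels and Measurement Error Models. arXiv:2507.13788.

[15] Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1965) On a Characterization of the Normal Law Based on a Property of the Sample Average. *Sankhyā A*, **27**, 405-406.

[16] Chamberlain, G. (1987) Asymptotic Efficiency in Estimation with Conditional Moment Restrictions. *Journal of Econometrics*, **34**, 305-334.

[17] Buchstaber, V.M. and Perelomov, A.M. (1996) On the Functional Equation Related to the Quantum Three-Body Problem. *American Mathematical Society Translations, Series 2*, **175**, 15-34.

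[18] Braden, H.W. and Byatt-Smith, J.G.B. (1999) On a Functional Differential Equation of Determinantal Type. *Bulletin of the London Mathematical Society*, **31**. arXiv:math/9804082.

[19] van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge University Press.

[20] Widder, D.V. (1941) *The Laplace Transform*. Princeton University Press.

[21] Whittaker, E.T. and Watson, G.N. (1927) *A Course of Modern Analysis*. 4th Edition, Cambridge University Press.

## Appendix

### A.1. Two Lemmas

Put $f=\Lambda_F'$ and $p=f'$. For square-integrable $\chi$, define
$$R_\chi(t)=E\big[\chi\exp\{t^{\mathrm T}e-K(t)\}\mid W\big].$$
This is the mean of $\chi$ under exponential tilting, and it is analytic near zero. In particular,
$$R_{\delta^{\mathrm T}\ell}=\nabla K^{\mathrm T}Q_\delta\nabla K+\operatorname{tr}\{Q_\delta(\nabla^2K-\Omega)\}. \tag{A.1}$$

**Lemma 1.** i) Along each path of Section 2.3, with score $S$, we have $E(hS)=0$ and $E(\psi S)=\dot\eta$.

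ii) $\chi$ is orthogonal to all controls if and only if, for every $k\ge2$, the Taylor term of degree $k$ of $R_\chi$ lies in $\mathcal L_k$.

*Proof.* i) If $E_\tau\chi^2$ stays bounded, differentiability in quadratic mean shows that $E_\tau\chi$ has derivative $E(\chi S)$ at zero. This applies to $h$ and $\psi$.

Let $\Delta_\tau=O(\tau)$ be the change in the regression function. Under the path, the conditional mean of (7) is $\exp\{t^{\mathrm T}\Delta_\tau+K^\tau(t)-K(t)\}$. Its term of degree $k\ge2$ is $\tau\dot K_k+o(\tau)$, uniformly in the covariates, and $\dot K_k\in\mathcal L_k$. So $E_\tau h=o(\tau)$. The conditional mean of $ee^{\mathrm T}$ is $\Omega(\eta_\tau)+O(\tau^2)$, which gives $E_\tau\psi=\tau\dot\eta+o(\tau)$.

ii) The Taylor term is $R_k=E(\chi A_k\mid W)$. The inner product of $\chi$ with (8) is $E\langle C,R_k-\Pi_kR_k\rangle$, and the forms $C$ have dense span. ∎

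Thus efficiency implies orthogonality to all controls. In Theorems 1 and 2 we show that this orthogonality forces the stated laws, and that the stated laws give efficiency.

Let $O$ be the data of one subject. For a function $\chi$ of $(W,v,\varepsilon)$, write $\mathcal E\chi=E(\chi\mid O)-E(\chi\mid W)$.

**Lemma 2.** There is a convex cone of scores whose closed span contains $\mathcal E\chi$ for each of the following $\chi$.

i) $a(v)+\sum_jb(\varepsilon_j)$, for $a\in L^2(G)$ and $b\in L^2(F)$.

ii) If $F$ is normal, every quadratic form with constant coefficients in $(v,\xi)$, where $\xi=W^{\mathrm T}\varepsilon/\sigma^2$.

iii) If $W=1_2$ and $F$ is a scaled Poisson law, $\varepsilon_1\varepsilon_2$. For a Poisson pair, also $v(\varepsilon_1+\varepsilon_2)$.

*Proof.* Use the paths
$$G_\tau=(1+\tau a-\tau|\mu|)G+\tau\mu,\qquad F_\tau=(1+\tau b-\tau|\mu'|)F+\tau\mu'.$$
Here $a,b$ are bounded and centered, and $\mu,\mu'$ are positive measures, with masses $|\mu|,|\mu'|$, from the cones specified below. The changes of mean are absorbed into the fixed part by (C3).

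In each case the likelihood ratio will be a polynomial in $\tau$ with square-integrable coefficients. Since $|\sqrt{1+x}-1|\le|x|$, dominated convergence then gives differentiability in quadratic mean. The score is linear in $(a,b,\mu,\mu')$, so the scores form a convex cone.

i) Take $\mu=\mu'=0$ and pass to $L^2$ limits.

ii) Take $\mu'=0$ and $\mu$ finitely supported. Let $\varphi_x$ be the $N(Wx,\sigma^2I)$ density, and let $\bar\varphi=\int\varphi_x\,dG(x)$. We have $\bar\varphi\ge C^{-1}\exp(-C|e|)\varphi_0$. Locally uniformly in $x$, the function $\varphi_x$ and its first two $x$-derivatives are bounded by $C\exp(C|e|)\varphi_0$. Hence the scores $\varphi_x/\bar\varphi-1$ and their derivatives are locally dominated in $L^2$.

Let $H(O)\in L^2$ be centered and orthogonal to the cone. Then $E(H\mid v=x)=0$ for all $x$. Differentiating once and twice gives
$$E(H\xi\mid v=x)=0,\qquad E\{H(\xi\xi^{\mathrm T}-W^{\mathrm T}W/\sigma^2)\mid v=x\}=0.$$
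Integration over $G$ shows that $H$ is orthogonal to $\mathcal E(vv^{\mathrm T})$, $\mathcal E(v\xi^{\mathrm T})$ and $\mathcal E(\xi\xi^{\mathrm T})$. These therefore lie in the closed span.

iii) By i), we may work with uncentered variables. Rescale so that $\varepsilon_j$ is Poisson with mean $\lambda_1$. Weighting by $\varepsilon_j/\lambda_1$ shifts $e_j$ by $1$. So shifting $v$ by $1$ has likelihood ratio $E(\varepsilon_1\varepsilon_2\mid e)/\lambda_1^2$. Take $\mu$ proportional to this shift of $G$.

If also $-v$ is Poisson with mean $\lambda_2$, weighting by $-v/\lambda_2$ shifts $e$ by $(-1,-1)$. Every integer translation of $e$ is then produced by a polynomial weight, so its likelihood ratio is square integrable. Take $\mu'$ proportional to $F$ shifted by $-1$. The corresponding score is proportional to
$$-E\{v(\varepsilon_1+\varepsilon_2)\mid e\}/(\lambda_1\lambda_2)-2.\qquad ∎$$

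### A.2. Proof of Theorem 1

*Sufficiency.* Put $\tilde v=v-D\xi$, $y=W^{\mathrm T}\Omega^{-1}e$ and $\bar B=EB$. The directions $\delta=(\delta_D,0)$ and $\delta=\eta$ span all directions. So it is enough to show that $\mathcal E(yy^{\mathrm T})$ and $\mathcal E(e^{\mathrm T}\Omega^{-1}e)$ lie in $\mathcal T$. From $e=W\tilde v+\Omega\varepsilon/\sigma^2$ we obtain
$$y=\xi+B\tilde v,\qquad e^{\mathrm T}\Omega^{-1}e=\tilde v^{\mathrm T}B\tilde v+2\tilde v^{\mathrm T}\xi+\xi^{\mathrm T}D\xi+|\varepsilon|^2/\sigma^2. \tag{A.2}$$

Condition on the covariates. The orthogonal projection of $\tilde v$ on $\mathcal N^\perp$ is a linear function of the normal vector $(v_1,\varepsilon)$. It is uncorrelated with $e$, because $\operatorname{Cov}(\tilde v,e)=DW^{\mathrm T}-DW^{\mathrm T}=0$. Hence it is independent of $(v_0,Wv_1+\varepsilon)$, and so of $e$. The symmetric matrix $B-\bar B$ vanishes on $\mathcal N$. Therefore $(B-\bar B)\tilde v$ and $\tilde v^{\mathrm T}(B-\bar B)\tilde v$ are conditionally independent of $e$.

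It follows that $\tilde y=\xi+\bar B\tilde v=y-(B-\bar B)\tilde v$ satisfies $\mathcal E(\tilde y\tilde y^{\mathrm T})=\mathcal E(yy^{\mathrm T})$. Likewise, replacing $B$ by $\bar B$ in the second formula of (A.2) does not change its image under $\mathcal E$. The new expressions have constant coefficients, so Lemma 2 applies.

*Necessity.* Suppose that $\ell$ is orthogonal to all controls. By linearity in $\delta$, the identities of Lemma 1 ii) hold for all $\delta$ and $k$ on a single set $\mathcal W$ of full-rank designs that has probability one.

*Step 1: the errors.* Fix $W\in\mathcal W$, and let $P=I-W(W^{\mathrm T}W)^{-1}W^{\mathrm T}$. For $\delta=\sigma^4(-(W^{\mathrm T}W)^{-1},1)$ we have $Q_\delta=P$ at this design. Then (A.1) becomes
$$R(t)=\sum_{j,k}P_{jk}f(t_j)f(t_k)+\sum_jP_{jj}\{p(t_j)-\sigma^2\}.$$
Let $j\ne k$, and let $u$ be the $j$th column of $P$. Since $W^{\mathrm T}u=0$, the operator $\partial_j\partial_k\partial_u$ annihilates linear forms and all the spaces $\mathcal L_2,\mathcal L_3,\dots$. It therefore annihilates $R$, which gives
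$$P_{jk}\{P_{jj}\,p'(t_j)p(t_k)+P_{jk}\,p(t_j)p'(t_k)\}=0. \tag{A.3}$$
If $P_{jk}\neq0$, then $p'/p$ is constant. If also $P_{jk}\ne-P_{jj}$, this constant is zero and $F$ is normal.

Suppose instead that $P_{jk}\in\{0,-P_{jj}\}$ for all $j\neq k$. Whenever $P_{jk}\ne0$, we then have $P_{jj}=P_{kk}=-P_{jk}$, so columns $j$ and $k$ of the projection $P$ sum to zero. An index $j$ cannot have two such partners $k$ and $k'$, since then $P_{kk'}=P_{kk}>0$. Thus $\ker W^{\mathrm T}$ is spanned by coordinate vectors and differences of two coordinate vectors, with disjoint supports. This means that $W$ is paired. Some $W\in\mathcal W$ is not paired, so $F$ is normal.

*Step 2: an equation for the random effect.* Put $L(z)=\exp\{\Lambda_G(z)-z^{\mathrm T}Dz/2\}$. Now $K(t)=t^{\mathrm T}\Omega t/2+\log L(z)$, where $z=W^{\mathrm T}t$. For $\delta=(ww^{\mathrm T},0)$, formula (A.1) gives $R(t)=\Phi_W(z)$, with
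$$\Phi_W(z)=(w^{\mathrm T}z)^2+\frac{2(w^{\mathrm T}z)\,\partial_{Bw}L(z)+\partial_{Bw}^2L(z)}{L(z)}.$$
The term of degree $k\ge2$ equals $a_k(z)+b_k\sum_jt_j^k$, where $a_k$ and $b_k$ do not depend on $W$. At a design with $m>l$, differentiation along a nonzero $u\in\ker W^{\mathrm T}$ gives $b_k=0$. Each $W^{\mathrm T}$ is onto and $\Phi_W(0)=0$. Hence $\Phi_W-\Phi_{W'}$ is linear in $z$ for all $W,W'\in\mathcal W$.

Let $B$ and $B'$ belong to $W$ and $W'$. Choose a generalized eigenvector with $Bw=cB'w$, $w^{\mathrm T}B'w=1$ and $c\ne1$. Put $\omega=B'w$ and $\alpha=2/(1+c)$. For small $z_0$ with $w^{\mathrm T}z_0=0$, the function $L_0(s)=L(z_0+s\omega)$ satisfies
$$L_0''+\alpha sL_0'=\{\kappa s+\gamma(z_0)\}L_0, \tag{A.4}$$
where $\kappa$ is a constant and $\gamma$ is linear.

*Step 3: positivity.* We have $B^{-1}=D+\sigma^2(W^{\mathrm T}W)^{-1}$, and similarly for $B'$. Therefore
$$d:=\omega^{\mathrm T}D\omega<\min(1,1/c)\le\alpha.$$
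The function $L_0(s)\exp(ds^2/2)/L_0(0)$ is the moment generating function of $\omega^{\mathrm T}(v-Dz_0)$ under tilting by $z_0$. So $M(s)=L_0(s)\exp(\alpha s^2/2)/L_0(0)$ is the moment generating function of a law with a normal component of variance $\alpha-d>0$. This law has a smooth, strictly positive density $\varpi$, and both $\varpi$ and $\varpi'$ have Laplace transforms near zero.

In terms of $M$, equation (A.4) reads
$$M''-\alpha sM'-\alpha M=\{\kappa s+\gamma(z_0)\}M.$$
Inverting the transform gives
$$(\alpha x+\kappa)\varpi'(x)=\{\gamma(z_0)-x^2\}\varpi(x).$$
At $x=-\kappa/\alpha$, positivity forces $\gamma(z_0)=\kappa^2/\alpha^2$. Taking $z_0=0$ shows that $\kappa=0$, and then $\gamma(z_0)=0$. Hence $\varpi$ is the $N(0,\alpha)$ density and $L_0$ is constant. That is, $\partial_\omega L=0$ near the origin.

The generalized eigenvectors form a basis, and $(B-B')w=(c-1)\omega$. So these vectors $\omega$ span the range of $B-B'$. A vector orthogonal to all such ranges lies in $\mathcal N$. Consequently $\partial_uL=0$ for every $u\in\mathcal N^\perp$, and near the origin
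$$\Lambda_G(u+z)=u^{\mathrm T}Du/2+\Lambda_G(z),\qquad u\in\mathcal N^\perp,\ z\in D^{-1}\mathcal N.$$
The variables $u^{\mathrm T}v$ are thus jointly normal and independent of the variables $z^{\mathrm T}v$. Decomposing $v$ along $\mathbb R^l=\mathcal N\oplus D\mathcal N^\perp$ gives ii). ∎

### A.3. Proof of Theorem 2

Put $g=\Lambda_G'$ and $q=g'$, evaluated at $\sum_jt_j$ unless stated otherwise. Write $f_j=f(t_j)$ and $p_j=p(t_j)$. The sufficiency argument in A.2 also holds for paired designs, so normal errors give efficiency in all three parts.

*Part i).* Here $c^{\mathrm T}\psi$ is a centered quadratic form with matrix $Q=\gamma_11_m1_m^{\mathrm T}+\gamma_2I\ne0$. Put $\gamma_3=m\gamma_1+\gamma_2$. The operator $\partial_1(\partial_2-\partial_3)$ annihilates linear forms and every $\mathcal L_k$. Applying it to (A.1) gives
$$\{p(t_2)-p(t_3)\}\{\gamma_3\,q(t_1+t_2+t_3)+\gamma_1\,p(t_1)\}=0. \tag{A.5}$$
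Suppose that $p$ is not constant in any neighborhood of zero. Then $\gamma_3q(x+u)+\gamma_1p(x)=0$ for all small $x$ and all $u$ in an open interval near zero. Differentiating in $u$ and in $x$ gives $\gamma_1p'=0$, so $\gamma_1=0$. Since $q(0)\ne0$, also $\gamma_3=0$. This contradicts $Q\neq0$. Hence $p$ is constant near zero, and $F$ is normal.

*Part ii).* The influence function is $e^{\mathrm T}Pe-\sigma^2=(\varepsilon_1-\varepsilon_2)^2/2-\sigma^2$. Orthogonality to the controls gives (A.3), so $p(t)=\sigma^2\exp(\gamma t)$ for some $\gamma$. Thus $F$ is normal if $\gamma=0$, and $\varepsilon/\gamma$ is centered Poisson otherwise. The converse follows from Lemma 2 i) and iii).

*Part iii), necessity.* The influence function is $e_1e_2-\sigma_v^2$, with transform
$$R=(g+f_1)(g+f_2)+q-\sigma_v^2. \tag{A.6}$$
The operator $\partial_1\partial_2(\partial_1-\partial_2)$ annihilates linear forms and every $\mathcal L_k$. It gives
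$$q'(p_1-p_2)+q(p_1'-p_2')+p_1'p_2-p_1p_2'=0. \tag{A.7}$$

We use two known facts.

(a) Let $w_1,w_2,w_3$ be nonconstant analytic functions such that the vectors $(1,w_j(x_j),w_j'(x_j))$ are linearly dependent whenever $x_1+x_2+x_3=0$. Then
$$w_j(x)=\alpha w(\kappa x+\gamma_j)+\alpha_0,\qquad \gamma_1+\gamma_2+\gamma_3=0.$$
Here $w(x)$ is $x$, $\exp x$, or a Weierstrass function $\wp$, possibly degenerate with a period group of rank below two. This is Theorem 2 of [18], whose proof is local; see also [17].

(b) A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singularity [20, Chapter II]. Hence, if $p$ continues analytically along a real interval containing zero, then $F$ has a finite moment generating function there, and $p>0$ there. The same holds for $q$ and $G$.

Assume that $F$ is not normal. If $q$ were constant, (A.7) would give $p(x)=-q+C\exp(\kappa x)$ with real $\kappa\neq0$. This is negative somewhere, contrary to (b). So (a) applies with $w_1=w_2=p$ and $w_3(x)=-q(-x)$, for which the determinant condition is (A.7).

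The linear case contradicts (b). In the exponential case,
$$p(x)=\alpha_0+C_1\exp(\kappa x),\qquad q(x)=-\alpha_0+C_2\exp(-\kappa x),$$
with real constants. Positivity of both functions forces $\alpha_0=0$, which gives a Poisson pair.

In the remaining case, $\gamma_1-\gamma_2$ is a period because $w_1=w_2$. By the homogeneity of $\wp$ we can write
$$p(x)=\alpha_0-\nu\wp(x-a),\qquad q(x)=-\alpha_0+\nu\wp(x-2a), \tag{A.8}$$
with complex constants, $\nu\neq0$, and some period group $\mathcal P$.

The function $p$ is real on the real axis, so its set of poles $a+\mathcal P$ is invariant under conjugation. Hence $a-\bar a\in\mathcal P$, and $q$ has the real pole $a+\bar a$. By (b), $q$ is positive up to its nearest real pole, so $\nu>0$. Then $p$ has no real pole, since it would tend to $-\infty$ at the nearest one. The moment generating function of $F$ is therefore entire. It has a zero of order $\nu$ at $a$, so $\nu$ is an integer.

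Since $a$ is not real, $a-\bar a$ is a nonzero imaginary period. Rescale the variables so that $\mathcal P\cap i\mathbb R=2\pi i\mathbb Z$. Every pole of $p$ differs from its conjugate by a period, and no pole is real. All poles thus have imaginary parts that are odd multiples of $\pi$. It follows that $\mathcal P=2\pi i\mathbb Z+T_0\mathbb Z$ with $T_0>0$, or that $\mathcal P=2\pi i\mathbb Z$, in which case we put $T_0=\infty$.

Because $q$ is finite at zero, $2a\notin\mathcal P$. After changing the signs of both variables if necessary, we may take $a=i\pi+a_0$ with $0<a_0<T_0/2$. Put $b=\exp(-a_0)$ and $\rho=\exp(-T_0)$, so that $\sqrt\rho<b<1$. Comparing periods and principal parts gives
$$-\frac{d^2}{dx^2}\log\Theta(\exp x)=\sum_{k\in\mathbb Z}\frac1{4\sinh^2\{(x-kT_0)/2\}}=\wp(x)+\text{const}, \tag{A.9}$$
where only the term $k=0$ is present if $\rho=0$.

By (A.8) and (A.9), the moment generating functions of $F$ and $G$ are those of the centered theta pair (11), multiplied by $\exp(\alpha_1x^2)$ and $\exp(-\alpha_1x^2)$ respectively, for a real $\alpha_1$. At $x=2\pi i$, both functions of the theta pair have modulus one. Characteristic functions are bounded by one, so $\alpha_1=0$. Thus $(G,F)$ is a theta pair.

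*Part iii), sufficiency.* For a Poisson pair, apply Lemma 2 to
$$e_1e_2=v^2+v(\varepsilon_1+\varepsilon_2)+\varepsilon_1\varepsilon_2.$$

For a theta pair, (A.8) holds by (A.9). Let $\zeta$ be the Weierstrass zeta function, so that $\zeta'=-\wp$. Integration gives
$$\Sigma:=f_1+f_2+g=\nu\{\zeta(t_1-a)+\zeta(t_2-a)+\zeta(2a-t_1-t_2)\}+c_0.$$
The Frobenius–Stickelberger identity [21, §20.41] states that
$$\Big\{\sum_{j=1}^3\zeta(x_j)\Big\}^2=\sum_{j=1}^3\wp(x_j)\quad\text{when }x_1+x_2+x_3=0.$$
It persists as $T_0\to\infty$. Hence $(\Sigma-c_0)^2=\nu(q-p_1-p_2)+\text{const}$. Formula (A.6) equals $\frac12(\Sigma^2+g^2-f_1^2-f_2^2)+q-\sigma_v^2$, so
$$R=c_0\Sigma+\tfrac12\{g^2+(\nu+2)q\}-\tfrac12\sum_{j=1}^2(f_j^2+\nu p_j)+\text{const}.$$

The law $G$ is infinitely divisible, so $v=v'+v''$ with i.i.d. summands. Each $\varepsilon_j$ is a sum of $\nu$ i.i.d. variables; call the first one $\varepsilon_j'$. The tilted means of $4v'v''$, $(v'-v'')^2$ and $\nu^2\varepsilon_j'^2$ are $g^2$, $q$ and $f_j^2+\nu p_j$. Therefore $R=R_\chi$ for
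$$\chi=c_0(v+\varepsilon_1+\varepsilon_2)+2v'v''+\frac{\nu+2}{2}(v'-v'')^2-\frac{\nu^2}{2}(\varepsilon_1'^2+\varepsilon_2'^2)+\text{const}.$$
Taking real parts, we may assume that the constants are real. Uniqueness of Laplace transforms gives $e_1e_2-\sigma_v^2=E(\chi\mid e)$. Finally, $E(\chi\mid v,\varepsilon)$ has the form in Lemma 2 i), so the influence function lies in $\mathcal T$. ∎

### A.4. Proof of Theorem 3

Approximate $\theta$ uniformly to order $k_n^{-r}$ by a spline. Then
$$\Delta_i:=\hat e_i-e_i=d_i+\mathbf X_i\hat\gamma.$$
Here $d_i$ is a function of the covariates that is uniformly $O(k_n^{-r})$. The matrix $\mathbf X_i$ of linear and B-spline regressors has bounded Frobenius norm. By (C4) and the stability of the B-spline basis, the coefficient error satisfies $|\hat\gamma|=O_p(k_n^{1/2-r})=O_p(n^{-3/10})$. Thus $\max_i|\Delta_i|=O_p(n^{-3/10})$.

Let $H_i$ be a square-integrable function of subject $i$ with conditional mean zero given the covariates. Second moments give
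$$\Big|n^{-1}\sum_i\mathbf X_i^{\mathrm T}H_i\Big|=O_p(n^{-1/2}),\qquad n^{-1}\sum_id_i^{\mathrm T}H_i=o_p(n^{-1/2}).$$
Hence $n^{-1}\sum_iH_i^{\mathrm T}\Delta_i=o_p(n^{-1/2})$.

Now let $H(W,e,\kappa)$ be a polynomial in $e$ whose coefficients are bounded, together with two derivatives in a finite-dimensional parameter $\kappa$, near its true value. Suppose that $\hat\kappa-\kappa=o_p(n^{-1/4})$. Taylor's formula gives
$$\frac1n\sum_i\{H(W_i,\hat e_i,\hat\kappa)-H(W_i,e_i,\kappa)\}=O_p(n^{-3/10}+|\hat\kappa-\kappa|). \tag{A.10}$$
If $E(\nabla_eH\mid W)=0$ and $E\nabla_\kappa H=0$, the difference is $o_p(n^{-1/2})$. Indeed, the preceding bounds cover the linear terms, and the remainder is $O_p(n^{-3/5}+|\hat\kappa-\kappa|^2)$.

Both conditions hold for $H=\operatorname{tr}\{Q_\delta(\kappa)(ee^{\mathrm T}-\Omega)\}$. Equation (3) therefore gives
$$\hat\eta-\eta=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).$$
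REML changes (3) by the trace of a matrix of bounded norm and rank $O(k_n)$, which is $o(\sqrt n)$. With the residuals held fixed, the averaged likelihood equations are $O_p(n^{-3/10})$ at $\eta$, and their Jacobian tends to $-\mathcal I$ in shrinking neighborhoods. So a consistent likelihood or REML root, whose regression fit satisfies (C4), has error $O_p(n^{-3/10})$. It can serve as its own $\tilde\eta$ and has the same expansion.

Turn to the controls. The empirical Gram matrix of a basis of $\mathcal L_k$ converges to a nonsingular limit. By (A.10) and induction on $k$, we get $\hat K_k-K_k=O_p(n^{-3/10})$. The normal equations of Step 2 show that $\sum_i\hat h_i$ does not change when the empirical projection is replaced by $\Pi_k$.

By (7), the first-order change of $A_k$ under changes $\Delta$ in $e$ and $\dot K_j$ in $K_j$ is
$$A_{k-1}\,t^{\mathrm T}\Delta-\sum_{j=2}^{k-1}A_{k-j}\dot K_j-\dot K_k.$$
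Every term except the last has conditional mean zero, and the last is orthogonal to $C-\Pi_kC$ in $\mathcal H_k$. So the two conditions after (A.10) hold, and
$$n^{-1}\sum_i\hat h_i=n^{-1}\sum_ih_i+o_p(n^{-1/2}).$$

The matrices $\hat S_{\psi h}$ and $\hat S_{hh}$ are consistent by (A.10). Thus $\hat\eta_J$ has influence function $\psi-\Gamma h$, whose covariance is (12). By Lemma 1 i), both influence functions are gradients of $\eta$, and Le Cam's third lemma gives regularity.

In each inefficient case, A.2 and A.3 show that the relevant $c^{\mathrm T}\psi$ is correlated with some control. Then $c^{\mathrm T}\Gamma\ne0$ for all large $J$, and the inequality is strict. ∎

### A.5. Proof of Theorem 4

*Sufficiency.* Consider the submodel with normal errors and arbitrary $G$. The unordered subject means, together with the within-subject sum of squares, are sufficient there.

This statistic is also complete. Suppose that a function of it has mean zero throughout the submodel. Let the law of $\mu+v$ have finite support. The mean is a homogeneous polynomial in the probabilities, so all its coefficients vanish. By symmetry, the function has mean zero given any fixed values of $\mu+v_1,\dots,\mu+v_n$, for every $\sigma^2$. Completeness in the normal fixed effects model shows that it vanishes almost everywhere.

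The estimator $T$ is a function of this statistic. By the Lehmann–Scheffé theorem, it has minimum variance at every point with normal errors.

*Necessity.* We can write
$$T=\sum_iY_i^{\mathrm T}QY_i+\gamma_0\Big(\sum_{i,j}Y_{ij}\Big)^2,\qquad Q=\gamma_11_m1_m^{\mathrm T}+\gamma_2I\neq0.$$
Suppose that $y+z=y'+z'$, and take the frequency vectors
$$t=(x,y,z),\quad u=(x',y',z'),\quad t'=(x,y',z'),\quad u'=(x',y,z),$$
padded with zeros. Define the bounded statistic
$$H=\exp\{i(t^{\mathrm T}Y_1+u^{\mathrm T}Y_2)\}-\exp\{i(t'^{\mathrm T}Y_1+u'^{\mathrm T}Y_2)\}.$$
The two terms have the same frequency sums within each subject and the same collection of individual frequencies. So $EH=0$ throughout the model. This remains true after a common number is added to all $nm$ frequencies. Differentiating twice in that number gives $E\{H(\sum_{i,j}Y_{ij})^2\}=0$.

If $T$ has minimum variance at $(\mu,G,F)$, it is uncorrelated there with the real and imaginary parts of $H$. Put
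$$R(t)=\frac{E\{Y_1^{\mathrm T}QY_1\exp(it^{\mathrm T}Y_1)\}}{E\exp(it^{\mathrm T}Y_1)}.$$
Near zero this function is twice continuously differentiable, and $E(TH)=0$ says that $R(t)+R(u)=R(t')+R(u')$. Hence $\partial_1(\partial_2-\partial_3)R=0$ at $(x,y,z,0,\dots,0)$.

This is (A.5), with $p=-(\log\phi_F)''$ and $q=-(\log\phi_G)''$, where $\phi_F$ and $\phi_G$ are the characteristic functions. The argument after (A.5) needs only one derivative of $p$ and $q$. It shows that $\phi_F$ agrees with a normal characteristic function near zero, so $F$ is normal.

Finally, a uniformly best unbiased estimator would agree with $T$ almost surely at a normal point, and hence Lebesgue almost everywhere. Then $T$ would also be best at every non-normal $F$ with a density, which is impossible. ∎

### A.6. Proof of (13)

For real $u$, let $\psi_u$ be $\partial_1\partial_2\exp\{t^{\mathrm T}e-K(t)\}$ evaluated at $t=(iu,-iu)$. Explicitly,
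$$\psi_u=\phi_F(u)^{-2}\exp\{iu(e_1-e_2)\}\big[\{e_1-f(iu)\}\{e_2+f(iu)\}-\sigma_v^2\big].$$
This is well defined because $\phi_F\ge1-\pi$. The function $\psi_0$ is the influence function of $\hat\sigma_v^2$.

Let $\chi(e)\in L^2$ be orthogonal to all controls. By Lemma 1 ii), $\partial_1\partial_2R_\chi$ depends only on $t_1+t_2$ near zero. Thus $E(\chi\psi_u)=E(\chi\psi_0)$ for small $u$, and by analyticity for all real $u$.

As $u\to\infty$, we have $f(iu)\to0$ and $\phi_F(u)\to1-\pi$. The law of $e_1-e_2$ has an atom of mass $(1-\pi)^2$ at zero and is otherwise absolutely continuous. By the Riemann–Lebesgue lemma, $E(\chi\psi_u)\to E(\chi\psi_\infty)$, where
$$\psi_\infty=(1-\pi)^{-2}\,1\{e_1=e_2\}\,(e_1^2-\sigma_v^2).$$
Hence $\psi_0-\psi_\infty$ lies in the closed span of the controls.

On the event $e_1=e_2$, both errors vanish almost surely. So $E\psi_\infty^2=\operatorname{Var}(v^2)/(1-\pi)^2$. As $\lambda\downarrow0$ and then $J\to\infty$, the variance $(V_J)_{11}$ tends to the squared distance from $\psi_0$ to that closed span. This squared distance is at most $E\psi_\infty^2$. ∎
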